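# Vector addition systems for throughput optimization in P-time event graphs with shared resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-time event graphs model repetitive production under time windows once the order in which tasks use shared machines has been fixed. We leave this order free and optimize over all infinite schedules, periodic or not, with no bound on intermediate buffers. We assume that the windows are rational and that every event is tied to an operation occupying a resource for a positive time. The supremal throughput is then a computable rational number, and periodic schedules approach it. It may be attained by a periodic schedule, attained only by aperiodic ones, or not attained, and one can decide which case holds. Under strict initial conditions, consistency is EXPSPACE-complete and the existence of an optimal periodic schedule is Ackermann-complete, already for one machine and unit-time operations. Under loose initial conditions, both problems have elementary complexity. For classical cyclic scheduling on identical processors, we give a five-processor instance in which no periodic schedule of any period is optimal. We also prove PSPACE-completeness for unit tasks when the number of processors is part of the input.

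**Keywords:** P-time event graphs, cyclic scheduling, shared resources, vector addition systems

## 1 Introduction

A wafer left too long in a process chamber, or a board left too long in a plating bath, is scrap. Repetitive processes with such time windows are modeled by P-time event graphs (P-TEGs). These are Petri nets without choice in which each token must leave its place within a prescribed interval. Having no choice, a P-TEG can describe a robot or machine serving several tasks only after the order of service has been decided. The usual practice is to look for a good order among the cyclic ones.

This paper removes that restriction. We add shared resources to P-TEGs and ask three questions about the set of all infinite schedules. Is it nonempty, that is, is the net *consistent*? What is the best throughput? Is anything lost by scheduling cyclically?

### 1.1 Literature review

Without resource conflicts, consistency is well understood. Lee and Park [1] and Munier Kordon [2] treated *loose* initial conditions, which leave the initial tokens unconstrained. Zorzenon and Raisch [3] gave a strongly polynomial test that also covers *strict* initial conditions, where the initial tokens must respect their windows. They name throughput optimization as a reason for studying consistency. They also report an observation of Gaubert relating P-TEGs to vector addition systems with states (VASSes) with two counters. That observation is our starting point. The switched models of [4] give cycle times when the order of the tasks is prescribed.

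With resource conflicts, most work optimizes within a class of periodic schedules; see the survey [5]. This restriction is known to be harmless in models with finitely many states, such as bounded timed Petri nets [6] and bufferless robotic cells with rational data [7]. The finite-state argument fails when one part of a system can run arbitrarily far ahead of another.

This already happens in the basic problem of scheduling a loop on identical processors [8, 9], which is NP-hard. To the best of our knowledge, it has remained open whether that problem belongs to NP, and whether unrolling the loop finitely many times always gives an optimal schedule. For unbounded timed nets, Akshay, Genest and Hélouët [10] obtained decidability results for qualitative questions by confining urgency to the bounded part of the net.

We use several ideas from the theory of counter systems. The description of circuits by linear programs is due to Kosaraju and Sullivan [11]; see also [12]. For one counter and one mean payoff, Bruyère et al. [13] showed that optimal behavior may need rounds of growing length. Our Theorem 1 develops this idea for several counters, where the supremum need not be attained. Our Ackermannian lower bound uses the weak computers of Mayr and Meyer [14] and the counting of zero tests of Czerwiński et al. [15].

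### 1.2 Our contributions

All results on P-TEGs with resources hold under Assumption 1: the windows are rational, and every event occurs at a fixed delay from the start or end of an operation that holds a resource for a positive time.

- **The optimum can be computed** (Theorem 2). The supremal throughput of a consistent net is rational and computable, and periodic trajectories approach it. One can decide whether it is attained, and whether it is attained periodically. If it is attained, some trajectory falls only $O(\sqrt t)$ products behind the optimal rate by time $t$.
- **One machine gives P-TEGs the power of arbitrary VASSes** (Lemma 6 and Theorem 4). Under strict initial conditions, consistency is EXPSPACE-complete, and deciding whether some periodic trajectory is optimal is Ackermann-complete. No primitive recursive function bounds the shortest optimal period.
- **The initial conditions matter** (Theorem 3). Under loose initial conditions, the same questions have elementary complexity. Without resources, both kinds of initial conditions admit consistency tests with the same polynomial running time [3].
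- **Both questions on identical processors are settled** (Theorems 5 and 6). On five processors, every periodic schedule can be suboptimal. With unit tasks and the number of processors in the input, the problem is PSPACE-complete, so it is not in NP unless NP = PSPACE.

Sections 2 and 3 treat long-run averages in graphs with counters and in VASSes. Section 4 applies them to P-TEGs, and Section 5 to identical processors. The longer reductions are in the appendices.

#### Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $[\![a,b]\!]=\{a,\dots,b\}$. Inequalities involving vectors are entrywise.

Let $F_0(x)=x+1$, let $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration, and let $F_\omega(x)=F_{x+1}(x)$. *Ackermannian time* means time $F_\omega(g(\text{input size}))$ for a primitive recursive $g$. Ackermann-completeness refers to this class and to primitive recursive reductions. Applying a primitive recursive function to an Ackermannian bound gives another such bound [16].

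## 2 Long-run output of graphs with counters

### 2.1 Definitions

**Definition 1 (Counter graph).** A *counter graph* $\mathcal G$ is a finite directed multigraph in which each arc $e$ has an *effect* $\Delta(e)\in\mathbb Z^d$ and an *output* $u(e)\in\mathbb N_0^n$. Here $d\ge0$ and $n\ge1$.

Paths and circuits may repeat nodes and arcs, and circuits are nonempty. The effect and output of a finite path $\pi$ are the sums over its arcs. Its length is $|\pi|$, and the vector $\chi(\pi)$ counts how often it uses each arc.

Let $\pi_t$ be the prefix of length $t$ of an infinite path $\pi$. The path is *admissible* if the vectors $\Delta(\pi_t)$ are bounded from below. It is *live* if every entry of $u(\pi_t)$ tends to infinity, and *periodic* if it eventually repeats one circuit forever. Its *value* is
$$\rho(\pi)=\liminf_{t\to\infty}\ \frac1t\min_i u_i(\pi_t).$$

Let $\rho^*=\rho^*(\mathcal G)$ be the supremum of the values of admissible paths, or $0$ if there are none. An admissible path of value $\rho^*$ is *optimal*. The *lag* of $\pi$ at time $t$ is $\rho^*t-\min_iu_i(\pi_t)$. "Bounded lag" and "lag $O(\sqrt t)$" refer to upper bounds.

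**Definition 2 (Types).** A counter graph with $\rho^*>0$ has *type I* if some optimal path is periodic, *type II* if optimal paths exist but none is periodic, and *type III* if no optimal path exists.

**Example 1 (Shuttle).** The *shuttle* has two nodes. One carries a loop of effect $(-1,1)$ and the other a loop of effect $(1,-1)$. Both loops have output $1$. Two *switches* of effect $(0,0)$ and output $0$ join the nodes, one in each direction. An admissible path takes boundedly many loops between switches, and any bound is possible. Hence $\rho^*=1$ and the type is III.

Now give the switches effect $(1,1)$. After $m$ switches, a path can take $2m+O(1)$ loops in a row and no more. The value $1$ is attained, but only with a lag of order at least $\sqrt t$. The type is II.

### 2.2 Optimal paths

**Theorem 1.** A counter graph has a live admissible path if and only if $\rho^*>0$. In that case:

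1. $\rho^*$ is rational and is the supremum of the values of periodic admissible paths;
2. the type is I if and only if some admissible path has bounded lag;
3. if an optimal path exists, then some admissible path has lag $O(\sqrt t)$.

The number $\rho^*$ and the type can be computed in time exponential in the size of the graph.

The proof uses Dickson's lemma: a sequence of integer vectors bounded from below has an infinite nondecreasing subsequence.

It also uses *circulations*, which are nonnegative real vectors $f$ indexed by the arcs, with equal inflow and outflow at each node. We extend $|\cdot|$, $\Delta$ and $u$ linearly to them. By Euler's theorem, a nonzero integer circulation with connected support equals $\chi(\sigma)$ for some circuit $\sigma$.

Call an arc set $S$ *sustainable* if it is the set of arcs of a circuit with nonnegative effect. For such a set, let $\mathcal C(S)$ be the rational polyhedral cone of circulations $f$ supported in $S$ with $\Delta(f)\ge0$. Put
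$$\rho(S)=\max\{\min_iu_i(f)\mid f\in\mathcal C(S),\ |f|=1\},\tag{1}$$
$$J(S)=\{c\in[\![1,d]\!]\mid \Delta_c(f)=0\text{ for all }f\in\mathcal C(S)\}.$$

*Proof of Theorem 1.* **The value.** Let $\pi$ be admissible, and let $S$ be the set of arcs it uses infinitely often. By Dickson's lemma, there are infinitely many times at which $\pi$ is at the same node and along which $\Delta(\pi_t)$ is nondecreasing. Between two such times, late and far apart, $\pi$ follows a circuit with arc set $S$ and nonnegative effect. So $S$ is sustainable. If $\pi$ is live, repeating this circuit gives a positive value. Conversely, a path of positive value is live.

Every limit point of $\chi(\pi_t)/t$ is feasible in (1), so $\rho(\pi)\le\rho(S)$. In the other direction, let $\sigma$ witness that a set $S$ is sustainable. Scale a rational maximizer of (1) to an integer vector $f$. Then $\chi(\sigma)+mf$ comes from a circuit with nonnegative effect. The value of the infinite repetition of that circuit tends to $\rho(S)$ as $m\to\infty$. Thus $\rho^*=\max_S\rho(S)$, which proves statement 1.

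**Bounded lag.** An optimal periodic path has bounded lag. Conversely, suppose an admissible $\pi$ has bounded lag. The vectors $(\Delta(\pi_t),\,u(\pi_t)-\rho^*t)$ are bounded from below and have a common denominator. Dickson's lemma gives a circuit $\sigma$ with $\Delta(\sigma)\ge0$ and $u(\sigma)\ge\rho^*|\sigma|$. Its repetition is optimal, which proves statement 2.

**An optimal path gives a certificate.** A *certificate* is a sustainable set $S$ with a nonzero $f\in\mathcal C(S)$ such that:

- $u(f)\ge\rho^*|f|$;
- the restriction of $f$ to each connected component of its support has effect zero on all counters in $J(S)$.

Let $\pi$ be optimal, let $S$ be as above, and write $J=J(S)$. After dropping a prefix, $\pi$ uses only arcs of $S$. For $c\in J$, the sequence $\Delta_c(\pi_t)$ is bounded. Otherwise, apply Dickson's lemma to times along which it strictly increases. This gives a circuit in $S$ with $\Delta\ge0$ and $\Delta_c>0$, contradicting $c\in J$.

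Hence $\pi$ lifts to a finite graph whose nodes record the current node and the $J$-entries of $\Delta(\pi_t)$. A limit point of its arc frequencies in this graph is a nonzero circulation $f'$ with $\Delta(f')\ge0$ and $u(f')\ge\rho^*|f'|$. Write $f'$ as a positive combination of circuits. Each of them projects to a circuit in $S$ with effect zero on $J$. The projection of $f'$ therefore forms a certificate with $S$.

**A certificate gives lag $O(\sqrt t)$.** For fixed $S$ and fixed support, the conditions on $f$ are linear and homogeneous with rational coefficients. So we may take $f$ integral. The components of its support then give circuits $\theta_1,\dots,\theta_r$, each with effect zero on $J=J(S)$.

Let $b=|f|\max_e\|\Delta(e)\|_\infty$. By the definition of $J$ and Euler's theorem, there is a circuit $\sigma$ with arc set $S$ whose effect is zero on $J$ and at least $b$ on every other counter. Form $\sigma_m$ by inserting each $\theta_l^m$ into $\sigma$ at a visit of the first node of $\theta_l$. Consider the path
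$$\pi=\sigma_1\sigma_2\sigma_3\cdots.$$

On a counter in $J$, each $\sigma_m$ has effect zero, and its prefixes have effect at least $-C$ for a constant $C$ independent of $m$. On any other counter, $\sigma_1\cdots\sigma_{m-1}$ has effect at least $(m-1)b$, and the prefixes of $\sigma_m$ have effect at least $-mb-C$. So $\pi$ is admissible.

Since $u(\sigma_m)\ge\rho^*(|\sigma_m|-|\sigma|)$ and $|\sigma_m|=O(m)$, the lag during $\sigma_m$ is $O(m)$. At those times $t\ge m(m-1)/2$. Thus $\pi$ has lag $O(\sqrt t)$ and is optimal, which proves statement 3.

**The algorithm.** An optimal path exists exactly when a certificate exists. The type is I exactly when there is a certificate with connected support. Sustainability, $\rho(S)$, $J(S)$ and the existence of a certificate with prescribed support are all determined by connectivity tests and linear programs. It suffices to enumerate the pairs of arc sets. ∎

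## 3 Vector addition systems with states

An admissible path may borrow any finite amount from its counters. We now forbid borrowing.

### 3.1 Definitions

A *VASS* $V$ is a counter graph with an initial node. A *run* is a path from that node all of whose prefixes have nonnegative effect. We define $\rho^*(V)$, optimality, lags and types as before, with infinite runs in place of admissible paths. A VASS is *simple* if its effects lie in $\{-1,0,1\}^d$ and its outputs are scalars in $\{0,1\}$.

Two sets of infinite sequences *have the same tails* if every member of either set shares a suffix with a member of the other. Changing a prefix preserves value, liveness and periodicity, and changes the lag by a bounded amount.

### 3.2 Computing the value

**Lemma 1.** From a VASS $V$ one can compute, in Ackermannian time, a counter graph $\mathcal K$ whose arcs are copies of arcs of $V$, such that the admissible paths of $\mathcal K$ and the infinite runs of $V$ have the same tails. Consequently, Theorem 1 holds for the runs of a VASS, with Ackermannian running time.

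*Proof.* Take the Karp–Miller coverability graph [17], which is computable in Ackermannian time [18]. Each of its nodes is labeled by a node $q$ of $V$ and a vector $z\in(\mathbb N_0\cup\{\omega\})^d$. It has three standard properties:

- along a copy of $e$, each entry $z_c$ becomes $z_c+\Delta_c(e)$ or $\omega$, and entries $\omega$ remain $\omega$;
- every run of $V$ lifts to a path of $\mathcal K$;
- for every label $(q,z)$ and every $B$, some finite run ends in $q$ with effect equal to $z$ on the finite entries and at least $B$ on the others.

Lifts of infinite runs are admissible. Conversely, an admissible path has a suffix inside one strongly connected component. There the set of $\omega$-entries is constant, so the finite entries are updated exactly and remain nonnegative. The prefixes of this suffix have effect at least $-B$ for some $B$. The third property gives a finite run after which the entire suffix can be executed. ∎

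Comparing the value with a given number is much cheaper. The next lemma is proved in Appendix A.

**Lemma 2.** Let $\xi\ge0$ be rational. Let $M\ge2$ bound the numbers of nodes and arcs of $V$, the absolute values of its effects and outputs, and the numerator and denominator of $\xi$. Whether $\rho^*(V)>\xi$ can be decided in nondeterministic space $2^{\mathrm{poly}(d+n)}\log M$.

For the exact value and the type, Ackermannian time is unavoidable. The next lemma is proved in Appendix B.

**Lemma 3.** Given a deterministic Minsky machine $\mathcal M$ and $\nu\in\mathbb N$ in unary, one can construct in polynomial time a simple VASS with
$$\rho^*=\frac{Y}{Y+1},\qquad Y=2F_\omega(\nu)^2.$$
It has type I if $\mathcal M$, started with zero counters, halts within $F_\omega(\nu)$ steps. Otherwise it has type III.

## 4 P-time event graphs with shared resources

### 4.1 Definitions

**Definition 3 (P-TEG with resources).** A *P-TEG with resources*, or *net*, has transitions $1,\dots,n$, finitely many places, and finitely many resources.

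- Each place $p$ has one upstream transition, one downstream transition, $\mu_p\in\mathbb N_0$ initial tokens, and a window $[a_p,b_p]$. Here $0\le a_p\le b_p\le\infty$ and $a_p$ is finite.
- Each resource $r$ has a capacity $\kappa_r\in\mathbb N$. A token in $p$ holds $h_{rp}\in\mathbb N_0$ units of $r$.

A *trajectory* gives each transition $i$ a nondecreasing sequence of real firing times $x_i(1),x_i(2),\dots$ If $p$ leads from $i$ to $j$, its $k$-th token is present during
$$[x_i(k-\mu_p),\ x_j(k)).$$
Under *strict* initial conditions, we set $x_i(k)=0$ for $k\le0$, require $x_i(1)\ge0$, and constrain all tokens. Under *loose* initial conditions, only the tokens with $k>\mu_p$ are constrained.

A trajectory is *consistent* if every constrained token stays for a time in its window and, at every instant, the constrained tokens present hold at most $\kappa_r$ units of each resource $r$. A net is consistent if it has such a trajectory. Without resources and with $\mu_p\le1$, these are the definitions of [3].

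An *operation* is a place $p$ with $a_p>0$ and $h_{rp}>0$ for some $r$. Every net below satisfies the following assumption.

**Assumption 1.** All finite window bounds are rational. Every transition is the upstream or downstream transition of an operation, or is joined to such a transition by a place with $a_p=b_p$.

After a change of time unit, the finite bounds are integers. Numbers are written in binary unless stated otherwise.

Let $N_i(t)$ be the number of firings of transition $i$ up to and including time $t$. The *throughput* of a trajectory is
$$\rho(x)=\liminf_{t\to\infty}\ \frac1t\min_iN_i(t).$$
It is the reciprocal of the cycle time $\limsup_k\max_ix_i(k)/k$. Let $\rho^*$ be its supremum over consistent trajectories, or $0$ if there are none. The lag is $\rho^*t-\min_iN_i(t)$.

A trajectory is *periodic* if there are $T>0$ and $K_1,\dots,K_n\in\mathbb N$ with
$$x_i(k+K_i)=x_i(k)+T\qquad\text{for all }i\text{ and all large }k.$$
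This allows any transient and any number of firings per period. Optimality and the three types are defined as in Section 2.

### 4.2 Dynamics as a counter graph

Put $\beta=\max_r\kappa_r+2\max_p\mu_p$, and let $W\ge1$ be the largest finite window bound. The first step is the usual rounding argument for closed timing constraints [19].

**Lemma 4.** If $x$ is consistent, so is $\lfloor x\rfloor$. Rounding does not decrease the throughput or increase the lag. In a consistent integer trajectory, each transition fires at most $\beta$ times at any instant.

*Proof.* Rounding down preserves difference constraints with integer constants and can only increase $N_i(t)$. A token present during $[\alpha,\gamma)$ in $x$ is present at the integer time $t$ in $\lfloor x\rfloor$ exactly when $\alpha<t+1\le\gamma$. Any finite set of such tokens is simultaneously present in $x$ just before $t+1$. Hence the capacities are respected.

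Tokens entering an operation at an integer time $t$ are all present at $t$. Constrained tokens leaving it at $t$ are all present at $t-1$. So either end of an operation fires at most $\max\kappa_r+\max\mu_p$ times at once. Passing through a place with $a_p=b_p$ adds at most $\mu_p$ to this bound. ∎

For an integer trajectory, let $I_p(t)$ and $O_p(t)$ count the constrained tokens that have entered and left $p$ by time $t$. Suppose $p$ leads from $i$ to $j$.

- Under strict conditions, $O_p=N_j$, while $I_p(t)$ is $\mu_p+N_i(t)$ for $t\ge0$ and $0$ for $t<0$.
- Under loose conditions, $I_p=N_i$ and $O_p=\max\{N_j-\mu_p,0\}$.

Consistency means that, for all $t\in\mathbb Z$ and all $p,r$,
$$I_p(t-b_p)\le O_p(t)\le I_p(t-a_p),\qquad \sum_ph_{rp}\bigl(I_p(t)-O_p(t)\bigr)\le\kappa_r.\tag{2}$$
The first inequality is omitted when $b_p=\infty$. For $t\ge W$ under strict conditions, and for all large $t$ under loose conditions, (2) becomes
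$$N_i(t-b_p)\le N_j(t)-\mu_p\le N_i(t-a_p),\qquad \sum_{p:\,i\to j}h_{rp}\bigl(\mu_p+N_i(t)-N_j(t)\bigr)\le\kappa_r.\tag{3}$$

Draw an arc $i\to j$ for every place from $i$ to $j$. Add the reverse arc if the place has a finite upper bound or holds a resource. The strongly connected components of this digraph are the *components* of the net. A place joining different components is a *buffer*. Its only constraint in (3) is
$$y_p(t):=\mu_p+N_i(t-a_p)-N_j(t)\ge0.$$
The buffers will be the counters. The *firing sequence* of an integer trajectory is the sequence of vectors $N(t)-N(t-1)$, $t\ge0$.

**Lemma 5.** One can construct a counter graph $\mathcal G$ with one counter per buffer and at most $(2n\beta W+1)^n(\beta+1)^{nW}$ nodes, and a VASS $V$ with one more node, with the following property. The firing sequences of consistent integer trajectories have the same tails as the output sequences of

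1. the live admissible paths of $\mathcal G$, under loose initial conditions;
2. the live infinite runs of $V$, under strict initial conditions.

*Proof.* A *history* is a tuple $(N(t-W),\dots,N(t))$ of vectors in $\mathbb Z^n$, with increments in $[\![0,\beta]\!]^n$, that satisfies all of (3) at time $t$ except possibly the buffer constraints. Identify two histories if they differ by an additive constant on each component. The resulting classes are the nodes of $\mathcal G$.

For every arc $i\to j$ inside a component, a history satisfies $N_j(t)\le N_i(t)+\beta W$. For a forward arc this follows from the lower window bound. For a reverse arc it follows from the upper window bound or from the capacity constraint, whose summands are nonnegative. So the differences inside a component are at most $n\beta W$, which gives the bound on the number of nodes.

An arc of $\mathcal G$ appends $N(t+1)=N(t)+u$ and drops the oldest vector, provided the result is a history. Its output is $u$, and its effect on buffer $p$ is $y_p(t+1)-y_p(t)$. This effect depends only on the class and on $u$.

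For statement 2, add an initial node. Consider each choice of $N(0),\dots,N(W)$ that has increments in $[\![0,\beta]\!]^n$, starting from $N(t)=0$ for $t<0$, and satisfies (2) up to time $W$. For each, add an arc from the initial node to its class, with effect $y(W)$ and output $N(W)$. The live infinite runs now correspond exactly to the consistent integer trajectories.

For statement 1, a consistent integer trajectory eventually satisfies (3), so it eventually follows a live admissible path. Conversely, such a path defines $N(t)$ for $t\ge-W$, up to one constant per component. Each difference $y_p(t)-y_p(0)$ is bounded from below, and the buffers join the components acyclically. We can therefore choose the constants in topological order so that $y(t)\ge0$ for all $t\ge0$. After subtracting a common constant, we also have $N(0)\le0$.

Set $x_i(k)=\min\{t\mid N_i(t)\ge k\}$ for $k\ge1$. For this trajectory, $I_p=\max\{N_i,0\}$ and $O_p=\max\{N_j-\mu_p,0\}$ at times $t\ge-W$, and both vanish for $t\le0$. The map $z\mapsto\max\{z,0\}$ is nondecreasing and does not increase distances. Hence (3) implies (2), and $x$ is consistent. Its firing sequence eventually equals the output sequence of the path. ∎

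### 4.3 Optimal throughput

**Theorem 2.** Consider a net satisfying Assumption 1, under either loose or strict initial conditions. It is consistent if and only if $\rho^*>0$. In that case:

1. $\rho^*$ is rational and is the supremum of the throughputs of consistent periodic trajectories;
2. an optimal periodic trajectory exists if and only if some consistent trajectory has bounded lag;
3. if an optimal trajectory exists, then some consistent trajectory has lag $O(\sqrt t)$.

The number $\rho^*$ and the type of the net can be computed in Ackermannian time.

*Proof.* By Lemma 4, integer trajectories suffice to determine consistency, $\rho^*$, its attainment and the achievable lag bounds. Lemma 5 turns these into questions about $\mathcal G$ or $V$, whose sizes are at most doubly exponential. Theorem 1 and Lemma 1 answer them.

A live periodic path or run gives a periodic trajectory. In the other direction, every optimal periodic trajectory has bounded lag, whether or not its firing times are integers. So the types agree as well. ∎

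**Remark 1.** Suppose a consistent net has one component and loose initial conditions. Then $\mathcal G$ has no counters, and all entries of the output of a circuit are equal. The maximum in (1) is attained on an elementary circuit. Hence there is an optimal periodic integer trajectory with all $K_i$ equal. This is the familiar finite-state situation.

### 4.4 Complexity with loose initial conditions

THROUGHPUT LOOSE
**Instance:** A net satisfying Assumption 1 and a rational number $\xi>0$.
**Question:** Is $\rho^*\ge\xi$ under loose initial conditions?

**Theorem 3.** Under Assumption 1 and loose initial conditions, consistency, $\rho^*$ and the type can be computed in triply exponential time. If the finite window bounds are integers written in unary, THROUGHPUT LOOSE is in PSPACE.

*Proof.* The first claim follows by applying Theorem 1 directly to $\mathcal G$.

With unary bounds, the nodes and arcs of $\mathcal G$ have descriptions of polynomial length and can be recognized in polynomial time. We have $\rho^*\ge\xi$ exactly when there are a circuit $\sigma$, circuits $\theta_l$ starting at nodes of $\sigma$, and multipliers $\lambda_l\in\mathbb N_0$, not all zero, such that
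$$\Delta(\sigma)\ge0,\qquad\sum_l\lambda_l\Delta(\theta_l)\ge0,\qquad\sum_l\lambda_l\bigl(u(\theta_l)-\xi|\theta_l|\bigr)\ge0.\tag{4}$$
For necessity, decompose a maximizer of (1) into elementary circuits. For sufficiency, observe that $\chi(\sigma)+\sum_l\lambda_l\chi(\theta_l)$ has sustainable support.

We show that the witness can be taken small. Let $S$ be the arc set of $\sigma$, and let the $\theta_l$ be elementary circuits in $S$. Normalize the multipliers to sum to $1$, pass to a basic solution, and clear denominators. By Cramer's rule, at most $d+n+1$ multipliers are nonzero, and they have polynomial bit length.

Next, take a circuit $\sigma_0$ with arc set $S$ and length at most $|S|^2$. For large $m$, the vector $m\chi(\sigma)-\chi(\sigma_0)$ is a circulation. So adding some nonnegative combination of elementary circuits of $S$ to $\sigma_0$ makes the effect nonnegative. A basic solution and Euler's theorem now give a replacement for $\sigma$ of at most exponential length, with the same arc set.

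A nondeterministic algorithm guesses these circuits arc by arc. It stores only polynomially many nodes and the sums in (4). Savitch's theorem completes the proof. ∎

Theorem 6 will show that the PSPACE bound is tight.

### 4.5 Complexity with strict initial conditions

A *single-machine net* has one resource, of capacity one, and every place holding it has window $[1,1]$. We also require at most one initial token per place and integer window bounds written in unary.

**Lemma 6.** From a simple VASS $V$ one can construct in polynomial time an integer $\Lambda$ and a single-machine net satisfying Assumption 1 such that, under strict initial conditions:

1. the supremal throughput is $\rho^*(V)/\Lambda$;
2. if $\rho^*(V)>0$, the net and $V$ have the same type;
3. one transition fires exactly at times $0,\Lambda,2\Lambda,\dots$ in every consistent trajectory.

The proof is in Appendix C. Once in every $\Lambda$ time units, the firing time of one transition selects an arc of $V$. A rigid pattern of operations follows this firing and leaves only certain machine slots free. The time windows force other transitions to use those slots, and thereby to update the buffers by the effect of the selected arc.

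Together with Lemma 3 and the second graph of Example 1, this construction shows that all three types occur with one machine. It also shows that the bound $O(\sqrt t)$ in Theorem 2 is sharp.

PERIODIC OPTIMUM STRICT
**Instance:** A net satisfying Assumption 1.
**Question:** Under strict initial conditions, is there a consistent periodic trajectory of throughput $\rho^*$?

OPTIMUM STRICT is the same problem without the word "periodic".

**Theorem 4.** For nets satisfying Assumption 1, under strict initial conditions:

1. Consistency is EXPSPACE-complete. Deciding whether $\rho^*>\xi$ for a given rational $\xi\ge0$ is in EXPSPACE.
2. PERIODIC OPTIMUM STRICT and OPTIMUM STRICT are Ackermann-complete.
3. For every $\nu$ there is a net of type I, of size polynomial in $\nu$, for which the denominator of $\rho^*$ exceeds $F_\omega(\nu)$. In each of its optimal periodic trajectories, every $K_i$ exceeds $F_\omega(\nu)$.

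All lower bounds hold for single-machine nets.

*Proof.* **Statement 1.** The VASS of Lemma 5 has polynomially many counters and outputs, and doubly exponentially many nodes and arcs. It can be generated on demand in exponential space. Lemma 2 and Savitch's theorem give the upper bound, and consistency is the case $\xi=0$.

Deciding whether some run reaches a given node of a VASS with effects in $\{-1,0,1\}^d$ is EXPSPACE-hard [20]. Give all arcs output $0$, and add at that node a loop of effect zero and output $1$. The net of Lemma 6 is consistent exactly when the node can be reached.

**Statement 2.** The upper bound is in Theorem 2. For the lower bound, halting is Ackermann-hard for deterministic Minsky machines $\mathcal M$ whose counter sum is bounded by $X=F_\omega(|\mathcal M|)$ [16, Section 2.3.2]. We may assume $|\mathcal M|\ge2$. A halting computation repeats no configuration, so its length is at most
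$$(X+1)^{X+1}\le F_2(F_2(X))\le F_\omega(|\mathcal M|+1).$$
Apply Lemmas 3 and 6 with $\nu=|\mathcal M|+1$. The resulting net has type I if $\mathcal M$ halts and type III otherwise. This proves hardness of both problems.

**Statement 3.** Apply the same lemmas to a machine that halts immediately. Then $\rho^*=Y/(\Lambda(Y+1))$, whose reduced denominator is a multiple of $Y+1$. By statement 3 of Lemma 6, the period of a periodic trajectory is $T=K\Lambda$ for an integer $K$. If the trajectory is optimal, then $\min_iK_i/K=Y/(Y+1)$. Hence $\min_iK_i\ge Y$. ∎

## 5 Cyclic scheduling on identical processors

The classical problem [8] has no upper time bounds. There are tasks $i$ with durations $\ell_i\in\mathbb N$, each executed infinitely often without preemption. The $k$-th execution starts at $x_i(k)\ge0$. A constraint $(i,j,\mu)$, with $\mu\in\mathbb N_0$, requires
$$x_j(k+\mu)\ge x_i(k)+\ell_i\qquad\text{for all }k\ge1.$$
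At most $m$ executions may be in progress at once.

CYCLIC SCHEDULING
**Instance:** Tasks, constraints, a number $m$ of processors and a rational number $\lambda>0$.
**Question:** Is the infimum of the cycle times of all schedules at most $\lambda$?

We may number the executions of each task by starting time. This preserves the constraints and periodicity, and does not increase the cycle time. An instance is then a net under loose initial conditions. Task $i$ is an operation with window $[\ell_i,\ell_i]$ holding one processor. A constraint is a place between two start transitions, with $\mu$ tokens and window $[\ell_i,\infty)$.

By Theorem 2, the infimal cycle time of a feasible instance is rational and computable. Periodic schedules need not attain it.

**Theorem 5.** There is an instance with five identical processors whose minimum cycle time is $41$, while every periodic schedule has cycle time greater than $41$.

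*Proof.* The instance consists of two jobs.

- Job A has a task $\mathsf s$ of duration $20$ and a task $\mathsf l$ of duration $60$. Both $\mathsf s(k+1)$ and $\mathsf l(k+1)$ follow $\mathsf s(k)$. Both $\mathsf s(k+3)$ and $\mathsf l(k+3)$ follow $\mathsf l(k)$.
- Job B has $25$ phases per iteration, each consisting of five unit tasks. Every task of a phase follows all tasks of the previous phase, also across iterations.

One iteration contains $80+125=205$ units of work, so the cycle time is at least $41$.

To attain this bound, proceed in rounds. In round $r$, start the next $r$ pairs $\mathsf s(k),\mathsf l(k)$ at intervals of $20$. They need at most four processors and finish within $20r+40$ time units. Meanwhile, the fifth processor executes $4r$ phases of B. Then all five processors execute $21r$ further phases. The round completes $r$ iterations in time $41r+40$, so the cycle time is $41$.

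Suppose a periodic schedule has cycle time $41$. Then $K_i\ge T/41$ for every task. Counting the work in one period shows that all $K_i$ equal $K=T/41$ and that eventually no processor is idle. We consider only this periodic regime. Let $\alpha(t)$ be the number of executions of A in progress at time $t$. We use two facts.

*(a) Executions of A that are simultaneously in progress belong to a set $\{\mathsf s(k),\mathsf l(k),\mathsf l(k-1),\mathsf l(k-2)\}$.* Associate the interval $[k,k+1]$ with $\mathsf s(k)$ and $[k,k+3]$ with $\mathsf l(k)$. Executions whose intervals have disjoint interiors are ordered by the constraints. So the intervals of simultaneous executions share a segment $[k,k+1]$.

*(b) The function $\alpha$ cannot keep a constant value in $\{1,2,3\}$ for five time units.* Otherwise, exactly $j=5-\alpha\in\{2,3,4\}$ tasks of B run throughout such an interval. They perform at least ten units of work, so the interval contains a whole phase. The unit tasks of that phase must start and finish in groups of $j$. But $j$ does not divide $5$.

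In one period, $\alpha$ changes at most $4K$ times. By (b), it lies in $\{1,2,3\}$ for at most $20K$ time units. By (a), it equals $4$ only while $\mathsf s$ is running, hence for at most another $20K$ time units. Since $T=41K$, it vanishes somewhere in every period.

Choose a time $t_0$ at which $\alpha$ changes from zero to a positive value. No execution of A ends in $(t_0,t_0+20)$, so $\alpha$ is nondecreasing there. By (b), it reaches $4$ by time $t_0+15$. The executions then in progress are $\mathsf s(k),\mathsf l(k),\mathsf l(k-1),\mathsf l(k-2)$ for some $k$, and all started in $[t_0,t_0+15]$.

Throughout $[t_0+35,t_0+60)$, the three long executions are still running and $\mathsf s(k)$ has ended. By (a), $\alpha=3$ on this interval. This contradicts (b). ∎

If executions of the same task are forbidden to overlap, unroll three iterations into one. The same argument applies.

**Theorem 6.** CYCLIC SCHEDULING with durations written in unary is PSPACE-complete. It is PSPACE-hard even when all durations are $1$, every $\mu$ is $0$ or $1$, the constraint graph is strongly connected, and $\lambda=5$. The number of processors is part of the input.

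Membership follows from Theorem 3. Hardness is proved in Appendix D.

## 6 Conclusions

Under Assumption 1, the best throughput of a P-TEG with shared resources can be computed without presupposing a cyclic order. Cyclic schedules lose arbitrarily little, but they can all be suboptimal, even on identical processors. Under strict initial conditions, deciding whether one of them is optimal is Ackermann-complete. The link with two-counter systems noted in [3] thus extends, with a single shared machine, to VASSes of every dimension.

Several questions remain. Our rounding argument does not apply to incommensurable time windows. We have not determined the least number of processors for which periodic schedules can fail to be optimal. Nor have we determined the complexity of CYCLIC SCHEDULING with a fixed number of processors or with binary durations.

## Appendix A Proof of Lemma 2

We use the following result of Habermehl [21]. Consider a VASS with $d$ counters whose number of nodes and absolute effects are at most $M$. Whether some run visits a given node infinitely often can be decided in nondeterministic space $2^{\mathrm{poly}(d)}\log M$.

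Write $\xi=\xi_1/\xi_2$. Add $n$ counters to $V$, on which an arc $e$ has effect $\xi_2u(e)-\xi_1$. Add a new initial node, with a loop that increments all new counters and an arc of effect zero to the old initial node. At each old node, add a two-arc *detour* through a new marked node. The detour decrements all new counters.

Suppose $\rho^*(V)>\xi$. By Lemma 1, some periodic run has value greater than $\xi$. Its circuit $\sigma$ satisfies
$$\Delta(\sigma)\ge0,\qquad \xi_2u(\sigma)-\xi_1|\sigma|\ge1.\tag{5}$$
After enough initial increments, this run can take one detour in every repetition of $\sigma$.

Conversely, suppose a run visits a marked node infinitely often. Dickson's lemma gives two visits with nondecreasing counters. Removing the detours between them leaves a circuit of $V$ satisfying (5). It occurs in a run of $V$ and can be repeated forever, so $\rho^*(V)>\xi$.

It remains to guess the marked node and apply Habermehl's result. ∎

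## Appendix B Proof of Lemma 3

We describe the VASS as a nondeterministic program. A **loop** may be executed any number of times, and counters must remain nonnegative. All outputs are $0$ outside the shuttles. Put $A=F_\omega(\nu)$.

**Producing a number up to $A$.** We construct programs $P_k$ on counters $a_0,\dots,a_k,b_1,\dots,b_k$ with two properties.

- If these counters initially sum to $s$, they sum to at most $F_k(s)$ on exit.
- If initially $a_k=s$ and the others are zero, some execution exits with $a_k=F_k(s)$ and the others zero.

Program $P_0$ increments $a_0$. Program $P_{k+1}$ has three steps:

1. **loop:** decrement $a_{k+1}$ and increment $a_k$ and $b_{k+1}$;
2. execute $P_k$, then either proceed or decrement $b_{k+1}$ and repeat this step;
3. **loop:** decrement $a_k$ and increment $a_{k+1}$.

It contains one copy of $P_k$. Repeating everything as often as possible, with the best executions of $P_k$, gives the second property.

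For the first property, suppose $P_k$ is executed $j+1$ times. After step 1, the counters of $P_k$ sum to at most $s$, and $a_{k+1}+b_{k+1}\le s$. Thus $j\le s$, and the final sum is at most
$$s-j+F_k^{j+1}(s)\le F_k^{s+1}(s)=F_{k+1}(s).$$

The VASS first increments $a_{\nu+1}$ exactly $\nu$ times and executes $P_{\nu+1}$. Afterwards $a_{\nu+1}\le A$, and equality is possible.

**Scoring a computation.** Let $c_1,\dots,c_g$ be the counters of $\mathcal M$. Add a dummy counter $c_0$, complements $\bar c_0,\dots,\bar c_g$, a budget $\tau$ and a score $y$. A loop decrements $a_{\nu+1}$ and increments $\tau$ and all complements. Suppose it is executed $B\le A$ times. From now on, every change of $c_i$ is accompanied by the opposite change of $\bar c_i$, so $c_i+\bar c_i=B$.

The routine $\mathrm{Test}(c)$ has three steps:

1. decrement $\tau$;
2. **loop:** increment $c$ and $y$;
3. **loop:** decrement $c$ and increment $y$.

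It adds at most $2B$ to $y$. It can add $2B$ if $c=0$, and it adds $2B$ only if $c=0$ both before and after the call.

The program now chooses between two branches. The *first branch* simulates $\mathcal M$. Each increment or decrement is followed by $\mathrm{Test}(c_0)$, and the zero outcome of a test on $c_i$ is replaced by $\mathrm{Test}(c_i)$. At the halting instruction, the branch calls $\mathrm{Test}(c_0)$ any number of times and exits.

On exit, $y\le2B^2\le Y$. Equality requires $B=A$ and exactly $A$ calls, each scoring $2A$. The simulation is then faithful, and $\mathcal M$ halts within $A$ steps. Conversely, a computation that halts within $A$ steps keeps its counters at most $A$, so it allows the score $Y$.

The *second branch* only calls $\mathrm{Test}(c_0)$ any number of times. Its score is at most $Y$ and can always equal $Y$.

**Turning the score into a value.** The first branch ends in the shuttle of Example 1, with switches of effect zero, acting on $y$ and a new counter $\bar y$. With score $Y'$, at most $Y'$ loops occur between switches. The best value is therefore $Y'/(Y'+1)$, and a periodic run attains it.

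The second branch first increments a new counter $v$ any number $Z$ of times. It then enters a graph made of two copies of the same shuttle. Every arc of one copy has the additional effect $(-1,1)$ on $v$ and a new counter $\bar v$. Every arc of the other copy has the additional effect $(1,-1)$. Corresponding nodes are joined in both directions by *pauses*, of effect and output zero.

Any $Z+1$ consecutive arcs in this graph include a pause, and deleting the pauses leaves a path of the shuttle. The value is thus at most
$$\frac{Z}{Z+1}\cdot\frac{Y}{Y+1}.$$
With score $Y$, this bound is attained by pausing and switching only when necessary. The values in the second branch therefore approach $Y/(Y+1)$ without reaching it.

Runs that never enter a shuttle have value $0$. Hence $\rho^*=Y/(Y+1)$. It is attained exactly when the first branch can score $Y$, and then it is attained by a periodic run. ∎

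## Appendix C Proof of Lemma 6

First remove the nodes of $V$. Duplicate them according to the parity of the step, so that no arc is a loop. Represent each node by a counter, decremented by its outgoing arcs and incremented by its incoming arcs. We obtain vectors $\Delta_1,\dots,\Delta_m\in\{-1,0,1\}^d$, outputs $u_1,\dots,u_m\in\{0,1\}$, and an initial vector $y_0\in\{0,1\}^d$. We may assume $m\ge1$. The infinite runs correspond to the sequences $\delta_1,\delta_2,\dots$ in $[\![1,m]\!]$ for which all vectors
$$y_k=y_0+\Delta_{\delta_1}+\dots+\Delta_{\delta_k}$$
are nonnegative.

A *tooth* of a transition at offset $o$ is a chain of two initially empty places and two new transitions leaving it. The first place has window $[o,o]$. The second has window $[1,1]$ and holds the machine. Each firing at time $x$ thus occupies the unit slot starting at $x+o$. Every transition below has a tooth or belongs to one, so Assumption 1 holds. By Lemma 4, it suffices to analyze integer trajectories.

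There are $D=2d+1$ transitions called *workers*: a producer and a consumer for each counter, and one output worker. For $w\in[\![1,D]\!]$, put
$$z=2mD,\qquad \alpha_w=(2w-1)m,\qquad \gamma_w=(w+1)z.$$
Also put
$$G=(2D+2)z,\qquad\Lambda=6G,\qquad H=[\![0,z-1]\!]\cup\{\gamma_1,\dots,\gamma_D\}.$$

**The clock.** The clock transition has a tooth at every offset in $[\![0,\Lambda-1]\!]$ whose residue modulo $G$ is outside $H$. A place with one token and window $[0,0]$ leads from the end of its tooth at offset $\Lambda-1$ back to the clock. The clock must fire at $0,\Lambda,2\Lambda,\dots$, in real trajectories as well. This proves statement 3. It leaves free exactly the slots with residue in $H$.

**The workers.** Worker $w$ has teeth at offsets $\alpha_w$ and $\gamma_w$. We claim that it can fire only at multiples of $G$.

Suppose it fires at $x$. Let $h\in H$ be the residue of $x+\alpha_w$, and let $g=\gamma_w-\alpha_w$. We have $z<h+g<G$, and the second tooth requires $h+g\in H$. So $h+g$ is a multiple of $z$, which gives $h\equiv\alpha_w\pmod z$. Since $0<\alpha_w<z$, the only such element of $H$ is $\alpha_w$. The claim follows.

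At multiples of $G$, distinct workers collide neither with the clock nor with each other.

Each producer and consumer has a self-loop place with one token and window $[2G,3G]$. The output worker has a self-loop place with one token and window $[G,\infty)$. For each counter $c$, a place with $(y_0)_c$ tokens and window $[0,\infty)$ leads from its producer to its consumer.

We call the time $(6(k-1)+s)G$, for $k\ge1$ and $s\in[\![1,6]\!]$, *position $s$ of frame $k$*. Workers fire only at such positions, and at most once at each.

**The selector.** An empty place with window $[1,m]$ leads from the clock to a selector transition. Its $k$-th firing occurs at $(k-1)\Lambda+\delta_k$ for some $\delta_k\in[\![1,m]\!]$. Define sets of permitted positions $\Sigma(w,\delta)$ as follows.

| Worker $w$ | $\Sigma(w,\delta)$ |
|---|---|
| producer of $c$ | $\{2,4,6\}$ if $(\Delta_\delta)_c=1$, otherwise $\{3,6\}$ |
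| consumer of $c$ | $\{2,4,6\}$ if $(\Delta_\delta)_c=-1$, otherwise $\{3,6\}$ |
| output worker | $\{6\}$ if $u_\delta=1$, otherwise $\varnothing$ |

For each triple $(w,s,\delta)$ with $s\in[\![1,6]\!]\setminus\Sigma(w,\delta)$, give the selector a tooth at offset $sG+\alpha_w-\delta$. After the $k$-th firing, this tooth occupies the slot
$$(6(k-1)+s)G+\alpha_w+\delta_k-\delta.$$
The intervals $[\![\alpha_w-m+1,\alpha_w+m-1]\!]$ are disjoint subsets of $[\![1,z-1]\!]$. Hence the selector's teeth collide neither with each other nor with the clock. The tooth $(w,s,\delta)$ obstructs only worker $w$ at position $s$, and does so exactly when $\delta=\delta_k$.

Thus the machine constraint says precisely that, in frame $k$, worker $w$ may fire only at positions in $\Sigma(w,\delta_k)$.

**The counters.** List the permitted times of a producer or consumer, preceded by time $0$. Consecutive times differ by $2G$ or $3G$. Skipping one would create a gap of at least $4G$. The self-loop place and the strict initial conditions therefore force the worker to fire at every permitted time, and this respects its window.

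During frame $k$, the marking of the place between the producer and consumer of $c$ takes only the values $(y_{k-1})_c$ and $(y_k)_c$, and it ends at $(y_k)_c$. These places impose exactly the conditions $y_k\ge0$.

A consistent integer trajectory therefore consists of an infinite run $\pi$ of $V$, together with an infinite set of its steps of output $1$ at which the output worker fires. Every such pair occurs.

All transitions other than the output worker and its teeth fire at least $k-O(1)$ times by time $k\Lambda$. Consequently,
$$\min_iN_i(k\Lambda)\le u(\pi_k),$$
and equality holds up to $O(1)$ when all steps of output $1$ are used. This proves statement 1. It also shows that the net has an optimal trajectory, or one of bounded lag, exactly when $V$ has such a run. Statement 2 follows from Lemma 1 and Theorem 2. ∎

## Appendix D Proof of hardness in Theorem 6

We reduce from dynamic 3-satisfiability, which is PSPACE-complete [22]. Given a 3-CNF formula $\varphi(z,z')$, it asks for an infinite sequence of Boolean vectors such that $\varphi(z_k,z_{k+1})$ holds for every $k$. The use of a clique to fill time slots comes from Lenstra and Rinnooy Kan [23]. Our construction must also carry the chosen set from one iteration to the next.

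Let $\varphi$ have $c$ clauses, let $U$ be its set of literal occurrences, and let $U'$ be a copy of $U$. Read $U$ in $\varphi(z_k,z_{k+1})$ and $U'$ in $\varphi(z_{k+1},z_{k+2})$. Join two elements of $U\cup U'$ by an edge if they belong to different ones of the $2c$ clauses and are not contradictory. Let $E$ be the edge set.

Copies of $\varphi$ at distance two or more share no variables. So the instance is positive exactly when there are sets $X_1,X_2,\dots\subseteq U$ such that every $X_k\cup X_{k+1}'$ is a clique of size $2c$.

One iteration contains five disjoint layers of unit tasks, with target numbers $e_s$.

| $s$ | Layer $L_s$ | $e_s$ | Predecessors in the previous layer |
|---|---|---|---|
| 1 | $U$ | $c$ | $v$ follows $v'$ in $L_5$ of the previous iteration |
| 2 | $U\times\{1,2\}$ | $2c$ | $(v,1)$ and $(v,2)$ follow $v$ |
| 3 | $U$ | $c$ | $v$ follows $(v,1)$ and $(v,2)$ |
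| 4 | $U\cup U'$ | $2c$ | $v\in U$ follows $v$ |
| 5 | $U\cup U'\cup E$ | $2c+\binom{2c}2$ | a vertex follows its copy; an edge follows both its ends |

Number the layers consecutively across iterations, and extend $|L_s|$ and $e_s$ with period $5$. Put $m=1+\max_s(e_s+|L_{s-1}|-e_{s-1})$. For each $s$, add a nonempty set $R_s$ of
$$m-e_s-(|L_{s-1}|-e_{s-1})$$
unit tasks. All tasks of $R_{s-1}$ precede all tasks of $R_s\cup L_s$, and all tasks of $L_s$ precede all tasks of $R_{s+2}$.

The constraint graph is strongly connected, and each constraint has $\mu\le1$. One iteration has $5m$ tasks, so the cycle time is at least $5$.

Suppose the sets $X_k$ exist. In iteration $k$, call the following tasks *early*: the copies of $X_k$ in the first three layers, the clique $X_k\cup X_{k+1}'$ in the fourth, and that clique with its edges in the fifth. Start $R_s$ and the early tasks of $L_s$ at time $s$. Start the other tasks of $L_s$ at time $s+1$. The predecessors of an early task in the previous layer are early, so all constraints hold. No slot contains more than $m$ tasks, and the cycle time is $5$.

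Conversely, suppose the infimal cycle time is $5$. By Remark 1, there is an integer schedule with $x_i(k+K)=x_i(k)+5K$ for all tasks and all large $k$. Eventually no processor is idle, and every constraint between consecutive sets $R_s$ is tight. After translating time, $R_s$ starts at time $s$ for all large $s$.

Each task of $L_s$ then starts at $s$ or $s+1$. Let $E_s$ be the set of those starting at $s$. Since every slot is full, the number $\varepsilon=|E_s|-e_s$ is independent of $s$. Using indices $1,\dots,5$ within a late iteration, the constraints give
$$2|E_3|\le|E_2|\le2|E_1|.$$
This reads $2c+2\varepsilon\le2c+\varepsilon\le2c+2\varepsilon$, so $\varepsilon=0$.

The set $E_5$ contains only vertices of $E_4$ and edges between them. Its size forces $E_4$ to be a clique of size $2c$. Write $E_4=X\cup Z'$ with $X,Z\subseteq U$. A clique has at most one vertex per clause, so $|X|=|Z|=c$.

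We have $X\subseteq E_3\subseteq E_1$ as subsets of $U$, and hence $X=E_1$. The set $E_1$ of the next iteration is contained in $Z$, and therefore equals $Z$. The successive sets $E_1$ thus form the required sequence $(X_k)$. ∎
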